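\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Infinitely Many Computational Thresholds in Inference From Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Personalized ranking asks for the preferences of each of $n$ users over $m$ items, given $N$ random pairwise comparisons per user. Wu et al.\ solved this problem for a mixture of Bradley-Terry models by clustering net-win vectors. We study arbitrary exchangeable populations, in which a user's scores may deviate from those of her type. For every such population we give a formula for the limiting prediction error. A polynomial-time algorithm based on weighted net-win vectors attains it, and no estimator of degree $m^{\delta}$ does better. This holds for all polynomial scalings with $m\le n\ll m^2$ and $1\ll N\ll m$, apart from countably many critical lines. When $n=m$, the error can change only at
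\[
N=m^{1/3},\ m^{2/5},\ m^{3/7},\ \dots,\ m^{t/(2t+1)},\ \dots,\ m^{1/2}.
\]
For one population of Bradley-Terry users it drops at every one of these points, although exhaustive search reaches the final error as soon as $N\to\infty$. Moreover, under the noisy 3-XOR assumption, each $m^{t/(2t+1)}$ is a threshold for all polynomial-time algorithms.
\end{abstract}

\section{Introduction}

Recommender systems learn what their users like from choices between pairs of items. The usual model is that of Bradley and Terry \cite{BT}. User $u$ has a score $\theta_{ui}$ for item $i$, and
\[
\PP[\text{$u$ prefers $i$ to $j$}]-\PP[\text{$u$ prefers $j$ to $i$}]=\tanh\frac{\theta_{ui}-\theta_{uj}}2 .
\]
Each user makes few comparisons, so most of her preferences must be inferred from similar users.

Wu, Xu, Srikant, Massouli\'e, Lelarge and Hajek \cite{Wu} showed how to find those users when all users of a type have identical scores. They replace a user's comparisons by her \emph{net-win vector}, which records wins minus losses for each item, and cluster these vectors. They close by asking whether net-win vectors are sufficient when the clusters are unknown. We study a computational form of that question: what can be learned efficiently from sparse comparisons, and do net-win vectors learn all of it?

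We allow any population in which $\theta_{ui}$ depends on a feature of the user, a feature of the item, and an independent \emph{personal taste} of $u$ for $i$. This raises two difficulties. First, the average of many transitive preferences can be cyclic. Two types of users can then disagree while both have expected net-win vector zero. Second, personal tastes carry information. When a user happens to compare the same item twice, the two outcomes are correlated, and the correlation measures how polarizing the item is. Such coincidences involve a vanishing fraction of the data, but they change what can be computed.

Our first contribution is an algorithm that uses them. Let $n=m$, with $N\ll\sqrt m$ comparisons per user. About a fraction $\rho=N^2/m$ of the items take part in a coincidence, and about a fraction $\rho^t$ take part in $t$ of them. For the latter items we can estimate a product of $t$ correlations. We use these estimates as weights and count net wins against those items only. This leaves $N\rho^t$ comparisons per user, which diverges exactly when $N\gg m^{t/(2t+1)}$. The algorithm clusters users and items by such weighted net-win vectors, builds new weights from the clusters, and repeats.

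Our second contribution is a matching lower bound for every population. Whatever this iteration leaves unexplained is uncorrelated with all low-degree polynomials of the outcomes.

Together these results give the limiting error as a function of $n$, $m$ and $N$. It is a staircase, and we construct Bradley-Terry populations in which it has infinitely many steps with any prescribed relative heights. We also confirm each exponent $t/(2t+1)$ by a reduction from noisy 3-XOR.

\subsection{Related Work}

Efficient methods for heterogeneous comparisons are known for finite mixtures \cite{Wu,OhShah,ShahSong} and for score matrices of low rank \cite{LuNegahban,NOTX}; see \cite{Fan} for recent work on inference. Stochastically transitive models for a single type are studied in \cite{SBGW}. These works give guarantees under structural assumptions and do not determine the best efficient error for a given population. Aiyer and Shao \cite{AiyerShao} use deliberately repeated comparisons for a different goal, ranking by average utility.

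Our problem is a form of tensor completion. For an $m\times m\times m$ tensor of low rank, about $m^{3/2}$ entries suffice in polynomial time \cite{BarakMoitra,MontanariSun}, and Barak and Moitra relate this exponent to 3-XOR. Yu and Xi \cite{YuXi} show that $m^{1+\kappa}$ entries suffice, for any $\kappa>0$, if suitable weight vectors are supplied along which the tensor can be collapsed to a matrix. Theirs is the closest algorithmic work, and we use its collapsing step. They also discuss whether the weights could be built from the data, and note that this is not always possible. Our theorems identify when it is possible for comparisons. The thresholds fall strictly between the exponents $1$ and $3/2$.

The first nonvanishing marginal is known to govern the hardness of planted constraint satisfaction \cite{FPV} and of testing in block models \cite{Kunisky}. Learning features in stages underlies the leap complexity of \cite{ABM,DLB}. The exponents in these theories are multiples of $1/2$. It is also known that a bias in the prior can make tensor estimation much easier \cite{Lesieur}. To our knowledge, neither the exponents $t/(2t+1)$ nor the effect of latent variables attached to pairs on these thresholds has been identified before.

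We use weak regularity \cite{FK}, its algorithmic form \cite{AN}, and concentration of sparse matrices in cut norm \cite{GV}. The lower bound is in the low-degree framework of \cite{SW}. Its starting point, that small sets of random constraints contain a loosely attached variable, is familiar from random constraint satisfaction \cite{KMOW}.

\section{Problem setup}\label{sec:setup}

There are $m$ items and $n\ge m$ users, both called \emph{vertices}. Each vertex $v$ has a feature $z_v$, written $y_u\in\mathcal Y$ for a user and $x_i\in\mathcal X$ for an item. Each pair $(u,i)$ has a personal taste $\xi_{ui}$. These latent variables are independent, and each of the three kinds has a fixed law on a standard Borel space. A comparison of $i$ with $j$ by $u$ has outcome $\pm1$, with mean
\[
P_{u,ij}=\Phi(y_u;\,x_i,\xi_{ui};\,x_j,\xi_{uj}).
\]
The measurable function $\Phi$ takes values in $[-1,1]$ and changes sign when the two items are exchanged. The three laws and $\Phi$ form the \emph{population}, which is unknown and does not depend on $n$ or $m$.

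By the Aldous-Hoover theorem \cite{Aldous}, Bradley-Terry users whose scores form an infinite array, exchangeable in rows and in columns, are a mixture of such populations. The model of \cite{Wu}, with $r$ types assigned independently, has $y_u\in[r]$, $x_i\in[0,b]^r$ and no personal tastes.

Each \emph{triple} $e=(u,\{i,j\})$ is sampled independently with probability $p$, and $\Omega$ is the set of sampled triples. Outcomes are independent given the latent variables. Let $R_{u,ij}=-R_{u,ji}$ be the outcome, or $0$ if the triple is not sampled. Put
\[
N=p\binom m2,\qquad \rho=\frac{nN^2}{m^2}.
\]
The \emph{risk} of an estimator $\hat P$ is $\frac1{nm^2}\sum_{u,i,j}\E(\hat P_{u,ij}-P_{u,ij})^2$. An estimator has \emph{degree} $D$ if each entry is a polynomial of degree at most $D$ in the outcomes, with coefficients that depend arbitrarily on $\Omega$. An algorithm with an integer parameter $k$ \emph{attains} $\cE$ if $\limsup_{k\to\infty}\limsup_{m\to\infty}$ of its risk is at most $\cE$.

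For distinct items $i,j,l$, define
\begin{align*}
W(y_u,x_i,x_j)&=\E[P_{u,ij}\mid z], &
K(y_u,x_i,x_j,x_l)&=\E[P_{u,ij}P_{u,il}\mid z].
\end{align*}
An oracle that knows every feature and predicts $W$ has limiting risk $\cE_*=\E(P_{u,ij}-W(y_u,x_i,x_j))^2$. Without personal tastes, $\cE_*=0$.

\subsection{Notation and Outline}

Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ are averages over entries. The cut norm $\cut A$ of an array is the maximum of $\langle A,f_1\otimes f_2\otimes\cdots\rangle$ over vectors with entries in $[-1,1]$, one for each index. It is achieved by sign vectors.

We write $A[h]$ for the average of one index of $A$ against $h$. Thus $A[h]_{ui}=\frac1m\sum_jA_{u,ij}h_j$ if $h$ is indexed by items, and $A[h]_{ij}=\frac1n\sum_uA_{u,ij}h_u$ if it is indexed by users. Likewise $A[h,g]$ is a vector and $A[h,g,g']$ is a number. Exchanging the two item positions only changes a sign. We use the same notation for $W$, with integrals. A function of features is identified with its array of values when convenient.

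A partition $\cP$ of the vertices always separates users from items, and $A_\cP$ is the array of block averages of $A$. Constants in $C$, $O(\cdot)$ and $\lesssim$ do not depend on $n,m,p$.

Section~\ref{sec:main} states the algorithm and the theorems. Section~\ref{sec:weights} analyzes weighted net-win vectors, and Section~\ref{sec:cluster} treats clustering and its limits. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} lists open problems.

\section{Algorithm and Main Result}\label{sec:main}

A \emph{wedge} is a pair of triples $(u,i,j),(u,i,l)$ with $i,j,l$ distinct. Its \emph{center} is $i$, which we write first. A \emph{wedge tree} $T$ is built from a root vertex by repeatedly attaching a wedge that shares exactly one vertex with what is already there. The two trees consisting of a single user or a single item are \emph{trivial}.

Suppose $T$ has $t$ wedges, of which $t'$ are attached at a user. Let $n_T=n$ if the root is a user and $n_T=m$ otherwise. Define
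\[
\mu(T)=\rho^{t}(m/n)^{t'},\qquad \str(T)=\rho\, n_T\,\mu(T)^2 .
\]
Up to a constant, $\mu(T)$ is the expected number of copies of $T$ in $\Omega$ with a given root. We call $\str(T)$ the \emph{strength} of $T$. For $n=m$ it equals $(N^{2t+1}/m^t)^2$. A \emph{family} $\cT$ is a finite set of wedge trees, up to isomorphism, that contains the trivial ones. The family of all trees with at most $t$ wedges is $\cT_t$.

We describe partial knowledge of the features by a pair $\cF$ of $\sigma$-algebras on $\mathcal Y$ and $\mathcal X$, containing the null sets. Let $K_T$ be the product of $K$ over the wedges of $T$. A \emph{weight on $T$ over $\cF$} is a function
\begin{equation}\label{eq:weight}
h(z)=\E\Big[K_T\prod_{v\in T}\varphi_v(z_v)\ \Big|\ z_{\rm root}=z\Big],
\end{equation}
where each $\varphi_v$ is $\cF$-measurable and $|\varphi_v|\le1$. We call $\cF$ \emph{$\cT$-closed} if $W[h,g]$ is $\cF$-measurable for every weight $h$ over $\cF$ on a tree of $\cT$ and every bounded function $g$. In words, weighted net-wins reveal nothing outside $\cF$.

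An intersection of $\cT$-closed pairs is $\cT$-closed, so there is a smallest one, $\cF_\cT$. Let $W_\cT$ be the conditional expectation of $W$ given $\cF_\cT$ in each argument. Our formula for the error is
\[
\cE(\cT)=\cE_*+\|W-W_\cT\|_2^2 .
\]
It does not increase when $\cT$ grows.

\begin{algorithm}
\caption{Iterated Net-win Clustering, with parameters $\cT$ and $k$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 0: Sample splitting.} Put each comparison into one of $3k$ batches at random, and let $q=p/(3k)$. Let $\cP_0=\{\text{users},\text{items}\}$. For $j=1,\dots,k$, run Steps 1 and 2 with three fresh batches $R^{(1)},R^{(2)},R^{(3)}$.
\STATE \textbf{Step 1: Weighted net-wins.} For each $T\in\cT$ and each labeling $c$ of its vertices by classes of $\cP_{j-1}$, let
\[
\hat h_v=\operatorname*{avg}_{\pi}\ \ind{\pi\text{ injective}}\prod_{w\in T}\ind{\pi(w)\in c(w)}\prod_{e\in T}\frac{R^{(1)}_{\pi(e)}}q .
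\]
The average is over maps $\pi$ sending users of $T$ to users, items to items, and the root to $v$. If $T$ is trivial or rooted at a user, form $\hat A=R^{(2)}[\hat h]/q$. Otherwise form $\hat A=R^{(2)}[\hat h]^\top R^{(3)}[\hat h]/(nq^2)$.
\STATE \textbf{Step 2: Clustering.} Let $\ell$ be the number of these matrices and $\varepsilon=(k\ell)^{-2}$. Starting from $\cP_{j-1}$, apply $\textsc{Refine}(\hat A,\varepsilon)$ of Section~\ref{sec:cluster} to each matrix in turn. Call the result $\cP_j$.
\STATE \textbf{Step 3: Estimation.} Output $(R/p)_{\cP_k}$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses no knowledge of the population. The first theorem shows that it exploits every strong tree.

\begin{theorem}\label{thm:upper}
For fixed $\cT$ and $k$, Algorithm~\ref{alg} runs in polynomial time. If $N\to\infty$, $\rho\to0$ and $\str(T)\to\infty$ for all $T\in\cT$, then it attains $\cE(\cT)$ for every population.
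\end{theorem}

The second theorem shows that low-degree estimators can exploit nothing else. In it, and in Theorem~\ref{thm:stairs}, we take
\begin{equation}\label{eq:scaling}
n=m^{\nu},\qquad N=m^a,\qquad \nu\ge1,\quad a>0,\quad \lambda:=2-\nu-2a>0,
\end{equation}
so that $\rho=m^{-\lambda}$. We ignore rounding.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:scaling}, and let $\cT$ consist of all trees with $\str(T)\ge1$. There is $\delta=\delta(\nu,a)>0$ such that, for every population, every estimator of degree $m^\delta$ has risk at least $\cE(\cT)-o(1)$.
\end{theorem}

Under \eqref{eq:scaling} every strength is a power of $m$. Hence the two theorems match unless some tree has strength exactly $1$. That happens only on lines $(2t+1)\lambda=1-i(\nu-1)$ with integers $t\ge1$ and $i\ge0$. For $n=m$ the common value is
\[
\cE(\cT_t)\qquad\text{whenever}\qquad \frac t{2t+1}<a<\frac{t+1}{2t+3}.
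\]
The next theorem completes the picture. Part (c) is the unfolding method of \cite{BarakMoitra,MontanariSun}, carried over to our setting.

\begin{theorem}\label{thm:ends}
For every population the following hold.
\begin{enumerate}
\item[(a)] If $N=o(m)$, every estimator has risk at least $\cE_*-o(1)$.
\item[(b)] If $N\to\infty$, an exhaustive search attains $\cE_*$.
\item[(c)] If $\rho\to\infty$ and $n=o(m^2)$, a polynomial-time algorithm attains $\cE_*$.
\end{enumerate}
\end{theorem}

Thus $\|W-W_\cT\|_2^2$ is a purely computational loss. It can decrease in infinitely many steps even when every user follows the Bradley-Terry model exactly.

\begin{theorem}\label{thm:stairs}
Let $b>0$ and let $\tau$ be any random variable in $\{1,2,\dots,\infty\}$. There are $c>0$ and a population of Bradley-Terry users with scores in $[0,b]$ with the following property. For every integer $t\ge0$, if \eqref{eq:scaling} holds with $\frac1{2t+3}<\lambda<\frac1{2t+1}$, then Algorithm~\ref{alg} attains
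\[
\cE_*+c\,\PP[\tau>t],
\]
and no estimator of degree $m^\delta$ has smaller limiting risk. If $\tau$ is constant, there are only two types of users.
\end{theorem}

Low-degree bounds are evidence of hardness but do not cover all algorithms, so we also give a reduction. The \emph{noisy 3-XOR assumption} (see \cite{Alekhnovich,ABW}) is the following. Fix $\eta>0$. Draw $L$ uniform signs and $L^{3/2-\eta}$ random ordered triples of them. Label each triple by the product of its signs, flipped with probability $1/4$. Then every randomized polynomial-time test has advantage $o(1)$ in distinguishing these labels from fair coins.

\begin{theorem}\label{thm:xor}
For each $t\ge1$ there is a population with two types of users such that, for $n=m$ and $N=m^a$ with rational $a\in(0,1)$:
\begin{enumerate}
\item[(a)] if $a>t/(2t+1)$, a polynomial-time algorithm attains $\cE_*$;
\item[(b)] if $a<t/(2t+1)$ and the noisy 3-XOR assumption holds, every polynomial-time estimator has risk at least $\cE_*+\frac1{32}-o(1)$, the limiting risk of $\hat P=0$.
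\end{enumerate}
\end{theorem}

Finally, we explain why these thresholds do not appear in \cite{Wu}. Call $W$ \emph{transitive} if, for all $y,x,x'$, one of $W(y,x,\cdot)$ and $W(y,x',\cdot)$ dominates the other pointwise.

\begin{corollary}\label{cor}
(a) If $W$ is transitive, then $\cE(\cT_0)=\cE_*$. (b) If $\Phi$ does not depend on personal tastes, then $\cE(\cT)=\cE(\cT_0)$ for every $\cT$.
\end{corollary}

For example, let $n=o(m^2)$ and take any fixed mixture of Bradley-Terry models, with no bound on the scores. Net-win vectors then give vanishing risk whenever $N\to\infty$, after discarding comparisons if necessary so that $\rho\to0$.

\section{Weighted Net-win Vectors}\label{sec:weights}

This section analyzes Step 1 under the hypotheses of Theorem~\ref{thm:upper}. Given the latent variables, the batches are within total variation distance $nm^2p^2=O(\rho)$ of $3k$ independent samples of rate $q$. We therefore treat them as independent.

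We measure errors in cut norm, where both sampling noise and personal tastes average out. The first lemma needs no assumption on $\rho$.

\begin{lemma}\label{lem:cut}
(a) Given the latent variables, $\E\cut{R/p-P}\le CN^{-1/2}$.
(b) Let $Q_{uijl}=P_{u,ij}P_{u,il}$. Then $\cut{P-W}\to0$ and $\cut{Q-K}\to0$ in probability.
\end{lemma}

Fix the latent variables, a partition, a tree $T\in\cT$ and a labeling $c$. Define $h^c$ like $\hat h$, but with $P$ in place of $R^{(1)}/q$ and without requiring injectivity. For nontrivial $T$, almost all entries of $\hat h$ are zero. Nevertheless its linear functionals are close to those of $h^c$.

\begin{lemma}\label{lem:moments}
We have $\E\|\hat h\|_1\le1$ and $\E\|\hat h\|_2^2\lesssim1/\mu(T)$. For each fixed $g$ with entries in $[-1,1]$, $\E\langle g,\hat h-h^c\rangle^2\lesssim 1/(m\mu(T))\to0$.
\end{lemma}

Let $A=P[h^c]$ if $T$ is trivial or rooted at a user, and let $A=P[h^c]^\top P[h^c]/n$ otherwise. The strength of $T$ controls the accuracy with which $A$ is estimated.

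\begin{lemma}\label{lem:matrix}
$\cut{\hat A-A}\to0$ in probability, uniformly over the latent variables and the partition.
\end{lemma}

\section{Clustering and its limits}\label{sec:cluster}

\subsection{Clustering users and items}

Alon and Naor \cite{AN} give a deterministic polynomial-time algorithm that finds, for any matrix $M$, sign vectors $f,g$ with $\langle M,f\otimes g\rangle\ge c_0\cut M$. Here $c_0>0$ is absolute. The procedure $\textsc{Refine}(\hat A,\varepsilon)$ applies it to $M=\hat A-\hat A_\cP$, where $\cP$ is the current partition. If $\langle M,f\otimes g\rangle<\varepsilon$, it stops. Otherwise it splits the classes according to $f$ and $g$ and repeats, for at most $\lfloor4/\varepsilon^2\rfloor+1$ iterations.

Let $d(\varphi,\cP)$ be the $\|\cdot\|_1$ distance from a vector $\varphi$ to the vectors that are constant on classes.

\begin{lemma}\label{lem:refine}
Suppose $A$ has entries in $[-1,1]$ and $\cut{\hat A-A}\le\varepsilon/4$. Let $\cP$ be the output of $\textsc{Refine}$, and let $g$ have entries in $[-1,1]$. Then, with $C$ absolute:
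\begin{enumerate}
\item[(a)] $d(A[g],\cP)\le C\varepsilon$, whichever index is averaged;
\item[(b)] if $A_{vv'}=\langle B_v,B_{v'}\rangle$ is a Gram matrix, then $d\big((\langle B_v,g\rangle)_v,\cP\big)\le C\sqrt\varepsilon$.
\end{enumerate}
\end{lemma}

Consequently, one round of the algorithm performs one step of the closure.

\begin{lemma}\label{lem:round}
Let $h$ be given by \eqref{eq:weight}, for $T\in\cT$ and any measurable $|\varphi_v|\le1$, and let $|g|\le1$. Suppose that $T$ is trivial or that $W[h,g]$ is a function on $\mathcal X$. Then, with $C$ absolute,
\[
d(W[h,g],\cP_j)\le\sum_{v\in T}d(\varphi_v,\cP_{j-1})+C/k+o_P(1).
\]
\end{lemma}

\subsection{What clustering leaves unexplained}

Let $\cF$ be $\cT$-closed. A bar denotes conditional expectation given $\cF$ in each argument. Put $\Delta=W-\bar W$. Let $\cZ$ be the $\sigma$-algebra generated by the $\cF$-measurable functions of all the features. Given $\cZ$, the features remain independent.

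\begin{lemma}\label{lem:cancel}
Suppose a copy of $T\in\cT$ meets a triple $e$ exactly in its root. Then
$\E[\Delta_eK_T\mid \cZ,\,(z_v)_{v\notin T}]=0$.
\end{lemma}

Let $H$ be a set of triples. Link two triples if they share the user and an item, and call the resulting components \emph{bundles}. Different bundles depend on different personal tastes. A bundle with one triple is a \emph{singleton}, and a bundle with two is a wedge. For a bundle $G$ let $K_G=\E[\prod_{e\in G}P_e\mid z]$, and define
\[
\val(H)=\E\Big[\prod_{\text{singletons }e}\Delta_e\prod_{\text{other bundles }G}K_G\ \Big|\ \cZ\Big].
\]
Under \eqref{eq:scaling}, give each user mass $w=\nu$ and each item mass $w=1$, and let
\[
\Lambda(H)=\sum_{v\in V(H)}w(v)-(2-a)|H|.
\]
The expected number of copies of a fixed $H$ in $\Omega$ has order $m^{\Lambda(H)}$. The key lemma says that every configuration that escapes Lemma~\ref{lem:cancel} is rare.

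\begin{lemma}\label{lem:count}
In the setting of Theorem~\ref{thm:lower} there is $c=c(\nu,a)>0$ with the following property. If $H$ is connected, has a singleton, and $\val(H)$ is not almost surely zero, then $\Lambda(H)\le1-c|H|$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

The theorems are proved first, assuming the lemmas. We repeatedly use the following standard inequality. Let $X_1,X_2,\dots$ be finitely many independent random functions on a finite set $\mathcal I$ with $|\mathcal I|\ge2$. Then
\begin{equation}\label{eq:max}
\E\max_{s\in\mathcal I}\Big|\sum_l\big(X_l(s)-\E X_l(s)\big)\Big|\le C\Big(\log|\mathcal I|\,\sum_l\E\max_sX_l(s)^2\Big)^{1/2}.
\end{equation}
To obtain it, symmetrize, condition on the $X_l$, and bound the maximum of $|\mathcal I|$ sub-Gaussian variables.

\subsection{Proof of Theorem~\ref{thm:upper}}

The number of classes is bounded in terms of $\cT$ and $k$, and each $\hat h$ is an average over polynomially many maps. This gives the running time.

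For a bounded function $\varphi$ of one feature, put
\[
d_j(\varphi)=\limsup_{k\to\infty}\limsup_{m\to\infty}\E\, d(\varphi,\cP_j).
\]
Call $\varphi$ \emph{learned} if $d_j(\varphi)\to0$ as $j\to\infty$. Approximants can be clipped to $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$, so the learned functions on each of $\mathcal Y$ and $\mathcal X$ form an algebra containing the constants. Since $|d_j(\varphi)-d_j(\varphi')|\le\|\varphi-\varphi'\|_1$, this algebra is closed under bounded almost sure limits. By the monotone class theorem, the learned functions are exactly the bounded $\cL$-measurable functions for some pair $\cL$ of $\sigma$-algebras.

We claim that $\cL$ is $\cT$-closed. Let $h$ be a weight over $\cL$. In the cases covered by Lemma~\ref{lem:round}, $d_j(W[h,g])\le\sum_vd_{j-1}(\varphi_v)\to0$. In the remaining case both $h$ and $g$ are functions on $\mathcal X$. We already know that $W[h,f]$ is $\cL$-measurable for every bounded $f$ on $\mathcal Y$. Hence $W[h,g]=W[h,\bar g]$ with $\bar g=\E[g\mid\cL]$. This function is learned by the trivial-tree case, with $\bar g$ as the weight. The claim follows, and so $\cL\supseteq\cF_\cT$.

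For a partition $\cP$, let $\hat P^\cP$ be $(R/p)_\cP$ clipped to $[-1,1]$. Simultaneously for all $\cP$,
\begin{equation}\label{eq:blocks}
\|\hat P^{\cP}-P_\cP\|_1\le|\cP|^3\cut{R/p-P}.
\end{equation}
By Lemma~\ref{lem:cut}(a), the risk is $\E\|P-P_{\cP_k}\|_2^2+o(1)$.

Approximate $W_\cT$ in $L^2$ by a finite sum $U$ of products of learned functions. Replace each factor by its best approximant that is constant on the classes of $\cP_k$. The result is constant on blocks, so it is no closer to $P$ than $P_{\cP_k}$ is. Since $\cP_k$ refines every earlier partition, the replacement error vanishes in the double limit. The algorithm therefore attains $\E(P_{u,ij}-U)^2$. Now let $U\to W_\cT$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\cF=\cF_\cT$ and fix a triple $e_0=(u,\{i,j\})$. Let $c$ be as in Lemma~\ref{lem:count}, and put $\delta=c/4$ and $D=m^\delta$. Call $\Omega$ \emph{good} if
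\begin{enumerate}
\item[(i)] no triple of $\Omega$ contains $u$ together with $i$ or $j$, and
\item[(ii)] no connected $H$ with $e_0\in H\subseteq\Omega\cup\{e_0\}$ and $|H|\le D+1$ has $\Lambda(H)\le1-c|H|$.
\end{enumerate}
Condition (i) fails with probability $O(N/m)$. For (ii), fix $|H|=l$ and the numbers of users and items in $H$, for which there are at most $(3l)^2$ choices. Choose the vertices outside $e_0$, and then choose the triples in at most $(3l)^{3l}$ ways. The expected number of such $H$ is at most
\[
m^{\sum_vw(v)-\nu-2}\,(3l)^{3l}\,p^{l-1}\le(Cl)^{3l}m^{\Lambda(H)-\nu-a}\le(Cl)^{3l}m^{-cl}.
\]
So (ii) fails with probability at most $\sum_{l\ge1}(C'm^{-c/4})^l=o(1)$.

Fix a good $\Omega$ and a set $J\subseteq\Omega$ with $|J|\le D$. We show that
\begin{equation}\label{eq:orth}
\E\Big[(P_{e_0}-\bar W_{e_0})\prod_{e\in J}R_e\ \Big|\ \cZ\Big]=0.
\end{equation}
Integrate out the outcomes and then the tastes. By (i), $e_0$ is a singleton of $J\cup\{e_0\}$, and it contributes $\Delta_{e_0}$. Every other singleton contributes $\bar W_e+\Delta_e$, and every other bundle $G$ contributes $K_G$. Expand the product. The factors $\bar W_e$ are $\cZ$-measurable, and the conditional expectation of the remaining factors splits over connected components. Each term therefore contains a factor $\val(H)$, where $H$ is connected, $e_0\in H\subseteq J\cup\{e_0\}$, and $e_0$ is a singleton. This factor vanishes by (ii) and Lemma~\ref{lem:count}, which proves \eqref{eq:orth}.

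Since $R_e^2=1$ on $\Omega$, an estimator $\hat P_{e_0}$ of degree $D$ is a linear combination of the monomials in \eqref{eq:orth}. Thus $\hat P_{e_0}-\bar W_{e_0}$ is orthogonal to $P_{e_0}-\bar W_{e_0}$. As $\Omega$ is independent of the latent variables,
\[
\E[(\hat P_{e_0}-P_{e_0})^2\mid\Omega]\ge\E(P_{e_0}-\bar W_{e_0})^2=\cE(\cT)
\]
for every good $\Omega$. Average over $\Omega$ and $e_0$. \qed

\subsection{Proof of Theorem~\ref{thm:ends}}

(a) On the event (i) above, $\xi_{ui}$ and $\xi_{uj}$ are independent of the data and the features. The conditional risk at $e_0$ is then at least $\cE_*$.

(b) Among partitions with at most $k$ classes, choose one that maximizes $\|\hat P^\cP\|_2$, and output $\hat P^\cP$. By \eqref{eq:blocks} and Pythagoras, this partition minimizes $\|P-P_\cP\|_2^2$ up to $o_P(1)$. Since $W$ is an $L^2$ limit of step functions on product partitions, the estimator attains $\cE_*$.

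(c) Let $A_{uu'}=\langle P_u,P_{u'}\rangle$. Let $\hat A_{uu'}=\langle R_u,R_{u'}\rangle/p^2$ for $u\ne u'$, with zero diagonal. Given the latent variables, apply \eqref{eq:max} with one summand for each pair of items. If $Y$ users compared the pair, the summand is at most $2Y(Y-1)/(nmp)^2$ in absolute value. Also $\E Y^2(Y-1)^2\lesssim(np)^2+(np)^4$. Hence
\[
\E\cut{\hat A-A}\lesssim(1/\rho+n/m^2)^{1/2}+1/n\to0 .
\]
Apply $\textsc{Refine}(\hat A,k^{-2})$ to $\cP_0$. Then run Algorithm~\ref{alg} with $\cT_0$ from this partition, using $R$ for every batch and $q=p$.

Our hypotheses imply $N\to\infty$. For trivial trees, Lemma~\ref{lem:cut}(a) gives the conclusion of Lemma~\ref{lem:matrix} for all partitions at once. So, as before, the learned pair $\cL$ is $\cT_0$-closed. By Lemmas~\ref{lem:refine}(b) and~\ref{lem:cut}(b), $W[g,g']$ is also learned for all bounded $g,g'$ on $\mathcal X$. For bounded $f$ on $\mathcal Y$ these two facts give $W[f,g,g']=W[\bar f,g,g']=W[\bar f,\bar g,\bar g']$, with bars taken over $\cL$. Thus $W=\bar W$, and the last step in the proof of Theorem~\ref{thm:upper} applies with $W$ in place of $W_\cT$. \qed

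\subsection{Proof of Theorem~\ref{thm:stairs}}

Give $[0,b]$ the uniform law, and let $F$ be the antisymmetric integral operator with kernel $\tanh\frac{\theta-\theta'}2$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:psi}
Let $\psi_0=1$. There are functions $\psi_1,\psi_2,\psi_3$ of mean zero, bounded by $1/3$, such that, with $\kappa_{rr'r''}=\langle\psi_r,F\psi_{r'}\cdot F\psi_{r''}\rangle$:
\begin{enumerate}
\item[(i)] $\langle\psi_r,F\psi_{r'}\rangle\ne0$ exactly when $\{r,r'\}=\{2,3\}$;
\item[(ii)] $\kappa_{100}\ne0$;
\item[(iii)] $\kappa_{rr'r''}=0$ if exactly one of the three indices lies in $\{2,3\}$.
\end{enumerate}
\end{lemma}

\emph{The population.} A user has feature $y=(\tau,s)$, where $s$ is an independent uniform sign. An item's feature consists of independent uniform signs, arranged in levels. Level $l<\infty$ contains $\beta_l,\sigma_{l1},\dots,\sigma_{ll}$, and level $\infty$ contains $\alpha_\infty,\beta_\infty$. For finite $l$ put $\alpha_l=\prod_r\sigma_{lr}$ and $g_l=\frac1l\sum_r\sigma_{lr}$, and put $g_\infty=0$. Let
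\[
(\chi_0,\chi_1,\chi_2,\chi_3)(y,x)=(1,\ g_\tau,\ \alpha_\tau,\ s\beta_\tau).
\]
Given the features, draw the scores $\theta_{ui}$ independently with density $\sum_r\chi_r(y_u,x_i)\psi_r$. With primes marking the second and third items, and with $c_1=\langle\psi_2,F\psi_3\rangle$,
\[
W=c_1s(\alpha_\tau\beta_\tau'-\beta_\tau\alpha_\tau'),\qquad K=\sum_{r,r',r''}\kappa_{rr'r''}\,\chi_r\chi'_{r'}\chi''_{r''}.
\]

A \emph{star} is a tree whose wedges are all centered at the root. Let $\mathcal S_t$ be the family of stars with at most $t$ wedges, together with the trivial trees. A nontrivial tree with $l$ wedges has strength at most $m\rho^{2l+1}$, with equality for stars. So Theorem~\ref{thm:upper} applies to $\mathcal S_t$, and the family in Theorem~\ref{thm:lower} is contained in $\cT_t$. Since $\|W\ind{\tau>t}\|_2^2=2c_1^2\PP[\tau>t]$, it suffices to show
\[
\cE(\mathcal S_t)\le\cE_*+\|W\ind{\tau>t}\|_2^2\le\cE(\cT_t).
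\]

\emph{First inequality.} One wedge rooted at its center, with all $\varphi_v=1$, gives the weight
\[
h=\kappa_{000}+\kappa_{100}\sum_l\PP[\tau=l]\,g_l .
\]
Fix $l\le t$ with $\PP[\tau=l]>0$. The star with $l$ wedges gives the weight $h^l$, and
\[
\E[h^l\alpha_l]=l!\,\big(\kappa_{100}\PP[\tau=l]/l\big)^l\ne0,\qquad \E[h^l\beta_l]=0 .
\]
Let $f=s\ind{\tau=l}$. Then $W[h^l,f]$ is a nonzero multiple of $\beta_l$, so $\beta_l$ is $\cF_{\mathcal S_t}$-measurable and is itself a weight. Next, $W[\beta_l,f]$ and $W[\beta_l,\alpha_l]$ are nonzero multiples of $\alpha_l$ and $f$. Hence $W\ind{\tau\le t}$ is $\cF_{\mathcal S_t}$-measurable, which gives the first inequality.

\emph{Second inequality.} Let $\cF$ be generated by $\tau$, by $s\ind{\tau\le t}$, and by the item signs of levels at most $t$. Let $V_d$ consist of the bounded functions on $\mathcal X$ whose Walsh expansion in the remaining signs contains only monomials of degree at most $d$ in the $\sigma$'s. Then $V_dV_{d'}\subseteq V_{d+d'}$, and $V_t$ is orthogonal to $\alpha_l$ and $\beta_l$ for all $l>t$.

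We claim that a weight over $\cF$ on a tree with $d\le t$ wedges is $\cF$-measurable if the root is a user, and lies in $V_d$ if the root is an item. Such a weight is $\varphi_{\rm root}$ times one factor for each wedge at the root. Each factor integrates three arguments of $K$ against weights on smaller trees. By induction, when $\tau>t$ only the indices $0$ and $1$ survive in an integrated item position.

If the root is a user, the factor therefore does not depend on $s$ when $\tau>t$, so it is $\cF$-measurable. If the root is an item, then (iii) shows that users with $\tau>t$ contribute an affine function of $g_\tau$, while the other users contribute an element of $V_0$. The factor lies in $V_1$, and the claim follows.

By the claim, every such weight annihilates $W\ind{\tau>t}$. Since $W\ind{\tau\le t}$ is $\cF$-measurable, $\cF$ is $\cT_t$-closed and $\bar W=W\ind{\tau\le t}$. The second inequality follows from $\cF_{\cT_t}\subseteq\cF$. \qed

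\subsection{Proof of Theorem~\ref{thm:xor}}

A user has a uniform sign $s_u$. An item has uniform signs $\beta_i,\sigma_{i1},\dots,\sigma_{it}$, and we put $\alpha_i=\prod_r\sigma_{ir}$. The taste $\xi_{ui}$ consists of a uniform index $J_{ui}\in[t]$ and a uniform sign $\epsilon_{ui}$. Let
\[
\zeta_{ui}=\epsilon_{ui}\ind{\sigma_{iJ_{ui}}=1},\qquad
P_{u,ij}=\tfrac18\big(s_u\alpha_i\beta_j-s_u\beta_i\alpha_j+\zeta_{ui}-\zeta_{uj}\big).
\]
Then $W=s(\alpha\beta'-\beta\alpha')/8$ and $\|W\|_2^2=1/32$. One wedge rooted at its center gives the weight $(1+\frac1t\sum_r\sigma_r)/128$. The argument for the first inequality above shows $\cE(\mathcal S_t)=\cE_*$. Part (a) follows from Theorem~\ref{thm:upper}, after discarding comparisons if $a\ge1/2$.

For (b), suppose a polynomial-time estimator has risk at most $\cE_*+\frac1{32}-2\varepsilon$ for infinitely many $m$. We may take $\hat P$ antisymmetric with entries in $[-1,1]$. As in Theorem~\ref{thm:ends}(a), $\E\langle\hat P,P-W\rangle=o(1)$. Hence, along these $m$,
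\begin{equation}\label{eq:corr}
\E\langle\hat P,W\rangle\ge\varepsilon-o(1).
\end{equation}

At a cost $O(\rho)$ in total variation, let each triple be compared a Poisson$(p)$ number of times. Let each comparison choose one of the four terms of $P$ at random, and have mean equal to half that term. Then each ordered triple $(u,i,j)$ carries independent Poisson$(p/4)$ numbers of \emph{parity comparisons}, with mean $s_u\alpha_i\beta_j/2$, and \emph{taste comparisons}, with mean $\zeta_{ui}/2$. We simulate these data from a 3-XOR instance.

\emph{Taste comparisons.} Draw their positions. Let $S_0$ be the set of items $i$ for which at least $t$ users have two or more taste comparisons of the form $(u,i,\cdot)$. Then $\E|S_0|\lesssim m\rho^t$. A taste used only once produces an independent fair coin. So for $i\notin S_0$ the outcomes depend on at most $t-1$ of the signs $\sigma_{ir}$, and these are independent of $\alpha_i$. We can thus generate all taste outcomes knowing $\alpha_i$ only for $i\in S_0$.

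Since $a<t(1-2a)$, we can fix $0<\delta<1/2$ with $a+\delta<t(1-2a)$. Put $M=m^{1-a-\delta}$. Then $|S_0|=o_P(M)$.

\emph{Exposing parity comparisons.} We grow a set $S$, initially $S_0$, and a bipartite graph $\Gamma$ on the symbols $s_u$ and $\beta_j$, initially without edges. We draw positions, but not yet outcomes, by repeating two operations until nothing changes.
\begin{enumerate}
\item For a new $i\in S$, expose all triples $(u,i,j)$. Join $s_u$ to $\beta_j$ whenever a parity comparison is found.
\item For $s_u,\beta_j$ in the same component, expose all triples $(u,i,j)$. Add $i$ to $S$ whenever a parity comparison is found.
\end{enumerate}
Abort if $|S|>M$. Until then, the components of $\Gamma$ are dominated by those of a random bipartite graph with edge probability $Mp=O(m^{-1-\delta})$. With high probability that graph has $O(m^{1-\delta})$ edges and, by counting trees, no component larger than a constant $C=C(\delta)$. The second operation then exposes $O(m^{2-\delta})$ triples and finds $O_P(m^{a-\delta})=o_P(M)$ comparisons.

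So with high probability the process finishes, with components of size at most $C$ and a vanishing fraction of the triples exposed. Given the history, the unexposed triples still carry independent Poisson counts.

\emph{Embedding the instance.} Take a 3-XOR instance on $3m$ variables. It has enough clauses, for small $\eta$, that we can thin it to a Poisson$(C^2p)$ number on each ordered triple, because $m^3p=O(m^{1+a})$ and $a<1/2$.

For $i\in S$, draw $\alpha_i$ ourselves. Identify each other $\alpha_i$ with its own variable. Give each component of $\Gamma$, including each isolated vertex, its own variable, and define each symbol in it as that variable times a uniform sign that we draw. All the $s_u,\alpha_i,\beta_j$ are then independent uniform signs, independent of the positions. We know $s_u\alpha_i\beta_j$ at every exposed comparison, so we can generate those outcomes.

An unexposed triple corresponds to a triple of distinct variables, and at most $C^2$ of them correspond to the same one. Route each clause to at most one destination. For each corresponding unexposed triple, it becomes a parity comparison there with probability $1/(4C^2)$, and a \emph{test} comparison there with the same probability. Multiply its label by the known signs. By Poisson thinning, a planted instance yields data with the correct law, and an independent test sample.

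Run the estimator on the data, and let $Z$ be the average of $\hat P_{u,ij}$ times the label over the test sample. If the labels are fair coins, $Z=o_P(1)$. If they are planted, $Z=2\langle\hat P,W\rangle+o_P(1)$. By \eqref{eq:corr} and boundedness, $Z>\varepsilon$ then has probability bounded away from zero along our subsequence. This contradicts the assumption. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

For (a), apply \eqref{eq:max} with one summand per triple and $2^{n+2m}$ choices of signs. The bound is $C(n\cdot nm^2p)^{1/2}/(nm^2p)\lesssim N^{-1/2}$.

For (b), condition on the features and fix the sign vectors. Changing one taste changes either multilinear form by $O(1/(nm))$. Its mean is $O(1/m)$, which comes from repeated items. By McDiarmid's inequality, a deviation $\varepsilon$ has probability at most $2e^{-c\varepsilon^2nm}$. Take a union bound over at most $2^{n+3m}$ choices of signs. \qed

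\subsection{Proof of Lemma~\ref{lem:moments}}

The first bound follows from $\E|R^{(1)}_e|=q$. Also $\E\hat h_v=h^c_v+O(1/m)$.

For second moments, take independent uniform maps $\pi,\pi'$. Let $J$ be the set of triples of $T$ that $\pi'$ sends to triples of $\pi(T)$. For injective maps, the product of the two terms has expected absolute value at most $q^{-|J|}$, and the terms are independent if $J=\emptyset$. A given $J$ can occur only if $\pi'$ sends $V(J)$ into the image of $\pi$. Let $n_v$ be $n$ or $m$ according to the kind of $v$, and put
\[
X_J=q^{|J|}\prod_{v\in V(J)}n_v,\qquad X_J^\circ=q^{|J|}\prod_{v\in V(J)\setminus\{\rm root\}}n_v .
\]
Then $\E\hat h_v^2\lesssim\sum_J1/X_J^\circ$ and $\operatorname{Var}\langle g,\hat h\rangle\lesssim\sum_{J\ne\emptyset}1/X_J$.

Assign each non-root vertex to the wedge that introduced it. A wedge contained in $J$ contributes, with its three vertices, a factor of order $\rho$ or $\rho m/n$. This is its factor in $\mu(T)$, and it is at most $1$. A wedge with just one triple in $J$ contributes at least $m^2q\ge1$. Hence $X_J^\circ\gtrsim\mu(T)$. If $J\neq\emptyset$, the earliest wedge that meets $J$ supplies one more vertex of $V(J)$ than we have counted, so $X_J\gtrsim m\mu(T)$.

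Finally, $\rho\to0$ and $N\to\infty$ imply $n\le m^2$ for large $m$. Thus $(m\mu(T))^2\ge\str(T)\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

For trivial $T$, $\hat h=h^c$ is the indicator of a class, and Lemma~\ref{lem:cut}(a) applies.

Otherwise let $B=P[\hat h]$ and $B^{(r)}=R^{(r)}[\hat h]/q$. Lemma~\ref{lem:moments}, applied entry by entry, gives $\E\|B-P[h^c]\|_2^2\to0$. By Cauchy-Schwarz it suffices to compare $\hat A$ with $B$ or with $B^\top B/n$. Condition on $\hat h$, and put $\eta=\|\hat h\|_2^2/N=O_P(1/(N\mu(T)))$. In both cases $\hat A$ is an $m\times m$ matrix, so its cut norm is a maximum over $4^m$ pairs of sign vectors.

If the root is a user, \eqref{eq:max} with one summand per triple gives
\[
\E\cut{B^{(2)}-B}\lesssim(m\eta/n)^{1/2}.
\]
Here $\str(T)=(nN\mu(T)/m)^2$, so $m\eta/n=O_P(\str(T)^{-1/2})\to0$.

If the root is an item, write
\[
n\hat A-B^\top B=(B^{(2)}-B)^\top B^{(3)}+B^\top(B^{(3)}-B).
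\]
For every sign vector $g$, the $u$-th entry of $B^{(3)}[g]$ has absolute value at most
\[
b_u=\frac1{m^2q}\sum_{i,j}|R^{(3)}_{u,ij}|\,|\hat h_j|,\qquad\text{and}\qquad \E b_u^2\lesssim\|\hat h\|_1^2+\eta .
\]
Given $R^{(3)}$, inequality \eqref{eq:max} bounds the expected cut norm of the first term, divided by $n$, by $C(m\eta\|b\|_2^2/n)^{1/2}$. The second term obeys the same bound with $b_u=\|\hat h\|_1$. Therefore
\[
\E\cut{\hat A-B^\top B/n}\lesssim\Big(\frac mn\,\eta\,(\|\hat h\|_1^2+\eta)\Big)^{1/2}.
\]
Now $\str(T)=nN^2\mu(T)^2/m$, so $m\eta^2/n=O_P(1/\str(T))$. Also $m\eta/n\le(m\eta^2/n)^{1/2}$ and $\|\hat h\|_1=O_P(1)$. The bound thus tends to zero in probability. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}

Block averaging does not increase the cut norm. So a split from $\cP$ to $\cP'$ satisfies
\[
\varepsilon/2\le\langle A-A_\cP,f\otimes g\rangle=\langle A_{\cP'}-A_\cP,f\otimes g\rangle\le\|A_{\cP'}-A_\cP\|_2 .
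\]
Each split raises $\|A_\cP\|_2^2\le1$ by at least $\varepsilon^2/4$. The procedure therefore stops by its test, and then $\cut{A-\hat A_\cP}\le\varepsilon/c_0+\varepsilon/4$. Since $\hat A_\cP[g]$ is constant on classes, (a) follows.

For (b), let $\varphi_v=\langle B_v,g\rangle$. Let $f$ be the sign vector of $\varphi-\varphi_\cP$, and let $f'=f-f_\cP$. Then
\[
\|\varphi-\varphi_\cP\|_1^2=\langle\varphi,f'\rangle^2\le\langle A,f'\otimes f'\rangle=\langle A-\hat A_\cP,f'\otimes f'\rangle\le C\varepsilon ,
\]
where the first inequality is Cauchy-Schwarz. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

Given the latent variables, $\cP_{j-1}$ is independent of the batches of round $j$. By Lemmas~\ref{lem:matrix} and~\ref{lem:refine}, with high probability $d(P[h^c,g],\cP_j)\le C/(k\ell)$ for all labelings $c$.

Let $\hat\varphi_v$ be a best approximant of $\varphi_v$ that is constant on the classes of $\cP_{j-1}$, with values in $[-1,1]$. Put
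\[
h'=\sum_c\Big(\prod_{v\in T}\hat\varphi_v(c(v))\Big)h^c .
\]
There are at most $\ell$ labelings, so $d(P[h',g],\cP_j)\le C/k$.

The vector $h'$ is the average, over maps of $T$ with a given root, of the product of $Q$ over wedges and $\hat\varphi_v$ over vertices. Replace $Q$ by $K$ one wedge at a time. Each replacement costs at most $\cut{Q-K}$ in $\|\cdot\|_1$. To see this, test against a sign vector at the root and fix the images of all vertices outside the wedge. Every other wedge meets this one in at most one vertex, so the remaining factors form a product of functions of single vertices, bounded by $1$.

Next replace each $\hat\varphi_v$ by $\varphi_v$, at cost $d(\varphi_v,\cP_{j-1})$. What remains is the empirical version of \eqref{eq:weight}, which converges to $h$ in mean square. Hence $\|h'-h\|_1\le\sum_vd(\varphi_v,\cP_{j-1})+o_P(1)$. Similarly,
\[
\|P[h',g]-W[h,g]\|_1\le\|h'-h\|_1+\cut{P-W}+o_P(1),
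\]
and Lemma~\ref{lem:cut}(b) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

By independence and the monotone class theorem, it suffices to test $\Delta_eK_T$ against products of $\cF$-measurable functions at the vertices of $T$ and arbitrary functions $g,g'$ at the other two vertices of $e$, all bounded by $1$. The result is $\Delta[h,g,g']$ for a weight $h$ on $T$. Closedness gives
\begin{equation}\label{eq:chain}
W[h,g,g']=W[h,g,\bar g']=W[h,\bar g,\bar g']=W[\bar h,\bar g,\bar g']=\bar W[h,g,g'].
\end{equation}
The first two equalities use the weight $h$. The third uses $\bar g$, which is a weight on a trivial tree. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Note that $0<\lambda<1$ and $a<1/2$. Let $H$ have $s\ge1$ singletons. Delete them but keep all vertices, and call the resulting components \emph{pieces}. A \emph{contact} of a piece $B$ is a pair $(e,v)$, where $e$ is a singleton and $v$ is a vertex of both $e$ and $B$. Let $\ell_B\ge1$ be the number of contacts.

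There are $3s$ contacts in all. Since $H$ is connected, there are at most $2s+1$ pieces. Hence
\begin{equation}\label{eq:euler}
\sum_B(2-\ell_B)\le s+2 .
\end{equation}
Define the excess $\ex(B)=\Lambda(B)-\frac12\sum_{(e,v)}w(v)$, where the sum is over the contacts of $B$. Since $(\nu+2)/2-(2-a)=-\lambda/2$,
\begin{equation}\label{eq:split}
\Lambda(H)=\sum_B\ex(B)-\lambda s/2 .
\end{equation}

\emph{Single vertices.} By Lemma~\ref{lem:cancel}, a piece with one contact cannot be a tree of $\cT$ rooted at that contact, for then $\val(H)=0$. In particular a piece $\{v\}$ has $\ell_B\ge2$, and so $\ex(B)=w(v)(2-\ell_B)/2\le(2-\ell_B)/2$.

\emph{Other pieces.} Build $B$ from one of its items, for which $\Lambda=1$, by adding bundles that each meet what is already there. A bundle of $l\ge2$ triples has one user and at most $l+1$ items. It therefore changes $\Lambda$ by at most $\nu-(1-a)l\le-\lambda l/2$. Thus every piece satisfies
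\begin{equation}\label{eq:crude}
\ex(B)\le(2-\ell_B)/2-\lambda|B|/2 .
\end{equation}
A bundle with $l\ge3$ lowers $\Lambda$ by at least $\lambda+1-a>1/2$. A wedge that meets the earlier part in two or more vertices lowers it by at least $1+\lambda$. If neither occurs, the incidence graph of vertices and wedges is a tree, so $B$ is a wedge tree for any choice of root. Hence a piece that is not a wedge tree has $\Lambda(B)\le1/2$.

\emph{Pieces with one contact.} If such a piece is not a wedge tree, then $\ex(B)\le0$. If it is a wedge tree, root it at its contact. Then $m^{\Lambda(B)}=n_B\,\mu(B)$, which gives
\[
\ex(B)=\tfrac12\big(\lambda+\log_m\str(B)\big).
\]
Since $B\notin\cT$, we have $\log_m\str(B)<0$. Only finitely many trees have $\log_m\str>-1$. So there is $\omega\in(0,\lambda/2]$, depending only on $\nu$ and $a$, such that $\ex(B)\le\gamma:=\lambda/2-\omega$ whenever $\ell_B=1$.

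\emph{Summation.} As $0\le\gamma\le1/2$, this bound and \eqref{eq:crude} give $\ex(B)\le\gamma(2-\ell_B)$ for every piece. By \eqref{eq:euler} and \eqref{eq:split},
\[
\Lambda(H)\le\gamma(s+2)-\lambda s/2\le1-\omega s .
\]
Using \eqref{eq:crude} for every piece instead gives
\[
\Lambda(H)\le1+s/2-\lambda|H|/2 .
\]
Add $1-\omega$ times the first bound to $\omega$ times the second. Since $\omega\le1/2$, the coefficient of $s$ is not positive, and $\Lambda(H)\le1-\omega\lambda|H|/2$. \qed

\section{Conclusions}\label{sec:conclusion}

For every exchangeable population, iterated weighted net-win vectors predict at least as well as any low-degree estimator, away from the critical lines. The weights come from the rare occasions on which a user meets an item twice. They produce an infinite sequence of thresholds, and for $n=m$ each of these can be confirmed from noisy 3-XOR.

The results are asymptotic for a fixed population, and the number of classes in Algorithm~\ref{alg} grows very quickly with $k$. Practical algorithms with rates remain to be found. We have not treated the critical lines or the case $n\ll m$, where bundles larger than wedges should matter. It is also open whether the lower bound for every population, and not only for those of Theorem~\ref{thm:xor}, follows from a standard hardness assumption.

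\appendices

\section{Proof of Lemma~\ref{lem:psi}}

The function $F1$ is continuous and strictly increasing, so $(F1)^2$ is not in the span of $1$ and $F1$. Let $\psi_1$ be its component orthogonal to that span. Then (ii) holds. By antisymmetry, $\langle\psi_r,F\psi_{r'}\rangle=0$ for $r,r'\in\{0,1\}$.

Let $U$ be the space of continuous functions orthogonal to
\[
1,\qquad F\psi_r,\qquad F\psi_r\cdot F\psi_{r'},\qquad F(\psi_r\cdot F\psi_{r'})\qquad(r,r'\in\{0,1\}).
\]
By antisymmetry of $F$, any $\psi_2,\psi_3\in U$ satisfy (iii) and all the vanishing conditions in (i).

It remains to make $\langle\psi_2,F\psi_3\rangle$ nonzero. The kernel of $F$ is $2e^\theta/(e^\theta+e^{\theta'})-1$. Cauchy matrices are nonsingular, so $F$ has infinite rank. A bilinear form that vanishes on a subspace of finite codimension has finite rank. Hence some $\psi_2,\psi_3\in U$ have $\langle\psi_2,F\psi_3\rangle\ne0$. Finally, rescale $\psi_1,\psi_2,\psi_3$. \qed

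\section{Proof of Corollary~\ref{cor}}

Let $\cF=\cF_{\cT_0}$.

(a) Let $S(y,x)=\int W(y,x,x')\,dx'$ be the expected net-win function. By closedness it depends on $x$ only through $\cF$. Let $x_1,x_2$ be conditionally independent copies of $x$ given $\cF$. Then $S(y,x_1)=S(y,x_2)$ almost surely, and transitivity gives
\[
\int|W(y,x_1,x')-W(y,x_2,x')|\,dx'=|S(y,x_1)-S(y,x_2)|=0 .
\]
So $W[f,g,g']=W[f,\bar g,g']$ for all bounded $f$ on $\mathcal Y$ and $g,g'$ on $\mathcal X$. Applying \eqref{eq:chain} with the weight $\bar g$ gives $W=\bar W$.

(b) Here $K=W(y,x,x')W(y,x,x'')$. It suffices to show that every weight over $\cF$ is $\cF$-measurable. By induction on the tree, we need only integrate three arguments of $K$ against bounded $\cF$-measurable functions.

At least one of $x',x''$ is integrated, say $x''$ against $h$. By \eqref{eq:chain}, $W[h]=\bar W[h]$. This is an $L^2$ limit of finite sums of products of bounded $\cF$-measurable functions of $y$ and of $x$. For each such product, the remaining integral is an $\cF$-measurable function times some $W[h',h'']$ with $h',h''$ both $\cF$-measurable. It is therefore $\cF$-measurable, and so is the limit. \qed

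\end{document}
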